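# A Short Proof of the NTK Overlap Formula for Catastrophic Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on one task after another tends to lose what it learned first, an effect known as *Catastrophic Forgetting* (CF). In the Neural Tangent Kernel (NTK) regime, Doan et al. (2021) expressed CF exactly through the *NTK overlap matrix*. Their proof imports the solution of a kernel ridge regression and then diagonalizes it. We show that this detour can be skipped: the condition that training has stopped, substituted once into itself, is already a diagonal equation whose solution gives their formula. The proof takes a few lines, relies on no earlier result about continual learning, and inverts only a diagonal matrix. We also recover the formulas for projection methods and restore a missing factor in the principal angle bound.

## 1 Introduction

In continual learning (CL), a single model is fitted to a sequence of tasks without returning to old data. Its main obstacle is Catastrophic Forgetting (McCloskey and Cohen, 1989): the updates made for a new task also move the predictions on earlier ones.

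For linearized networks this movement can be computed. The main theorem of Doan et al. (2021, Theorem 1) writes it in terms of the inner products between the right singular vectors of different tasks. The statement contains no kernel matrix, and the only matrix it inverts is diagonal. Yet the derivations we know of first invert a non-diagonal matrix and then work to remove that inverse.

The theorem is elementary, so what can be gained is directness. This paper contributes the following:

- We prove the theorem without forming a kernel matrix, without showing that a Hessian is invertible, and without any identity for matrix inverses. The proof holds for any number of tasks and any ranks.
- We check that gradient descent and mini-batch SGD do converge, so that no convergence theorem has to be imported either.
- We deduce the forgetting formulas for projection methods and a corrected principal angle bound.

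## 2 Related Works

The NTK regime was identified by Jacot et al. (2018) and Lee et al. (2019). Within it, Bennani et al. (2020, Theorem 1) showed by induction over tasks that CL is a recursive kernel ridge regression. Doan et al. (2021) insert singular value decompositions (SVD) into that result and move the singular vectors through the inverse of the regularized kernel. The overlap matrix and the statement of Theorem 1 below are theirs.

The shortest self-contained derivation we know in the CL literature is by Hidekel and Raviv (2026, Proposition 1), for two tasks. Assuming that training reaches a minimizer, they solve the normal equations and apply the push-through identity. This gives the kernel form of the drift, after which the SVD step of Doan et al. is still needed. Other works describe a task update as a projection (Evron et al., 2022), a damped projection (Hung et al., 2026) or a gradient step on a surrogate loss (Levinstein et al., 2025), with the aim of proving rates.

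Our ingredients are classical. The SVD form of the ridge estimator is textbook material, usually obtained by diagonalizing the solved normal equations (Hastie et al., 2009; Ali et al., 2019). Substituting the stationarity condition into itself is the standard way to derive dual ridge regression (Saunders et al., 1998; Shawe-Taylor and Cristianini, 2004), where the unknown is the scaled residual and the outcome is a kernel system. Our one change is to take as unknown the coordinates of the update along the right singular vectors, so that the outcome is diagonal. The convergence arguments follow Landweber (1951) and Robbins and Monro (1951); see Sonthalia et al. (2024) for exact ridge trajectories.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $[T]=\{1,\dots,T\}$. A star marks a quantity at the end of a task.

An SVD of an $n\times p$ matrix is a factorization $U\Sigma V^\top$, where $\Sigma$ is square, diagonal and nonnegative, and $U^\top U=V^\top V=I$. Zero singular values are allowed. Doan et al. take $\Sigma$ of size $n\times n$; any other size works as well.

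### 3.2 Continual Learning

Task $k\in[T]$ consists of $n_k$ inputs $X^k$ and labels $y_k\in\mathbb R^{n_k}$. A predictor $f_\omega$ with weights $\omega\in\mathbb R^p$ is trained on the tasks in order. Task $k$ starts from $\omega^\star_{k-1}$ and ends at $\omega^\star_k$, where $\omega_0^\star$ is the initialization. We abbreviate $f^\star_k=f_{\omega^\star_k}$.

### 3.3 NTK framework for Continual Learning

The setting is that of Bennani et al. (2020), which Doan et al. adopt. The predictor is affine in the weights,

$$
f_\omega(x)=f_0^\star(x)+\phi(x)(\omega-\omega_0^\star), \tag{1}
$$

where $\phi(x)\in\mathbb R^{1\times p}$ is the gradient of the network at initialization. Stacking these rows gives $\Phi_k=\phi(X^k)\in\mathbb R^{n_k\times p}$, with largest singular value $\sigma_{k,1}$. The loss of task $k$ is

$$
\mathcal L^k(\omega)=\|f_\omega(X^k)-y_k\|_2^2+\lambda\|\omega-\omega^\star_{k-1}\|_2^2,\qquad\lambda>0. \tag{2}
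$$

In particular, the weight decay is centered at the previous weights.

Each task is trained to convergence, and all we use about the final weights is

$$
\nabla\mathcal L^k(\omega^\star_k)=0. \tag{3}
$$

Condition (3) holds if $\omega_k^\star$ is a minimizer of (2). It also holds if $\omega_k^\star$ is the limit of the iteration $\omega\leftarrow\omega-\eta\nabla\mathcal L^k(\omega)$ with $\eta>0$, by passing to the limit in the update. This iteration is what the two papers analyze under the name SGD.

## 4 Analysis of Catastrophic Forgetting without the kernel

We first recall how forgetting is measured. We then treat SGD, and finally the projection methods.

### 4.1 Forgetting is the squared norm of the drift

**Definition 1 (Drift and CF; Doan et al., 2021).** For a source task $\tau_S$ and a later target task $\tau_T$, set

$$
\delta^{\tau_S\to\tau_T}(X^{\tau_S})=f^\star_{\tau_T}(X^{\tau_S})-f^\star_{\tau_S}(X^{\tau_S}),\qquad
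\Delta^{\tau_S\to\tau_T}(X^{\tau_S})=\|\delta^{\tau_S\to\tau_T}(X^{\tau_S})\|_2^2 .
$$

**Remark 1.** Our proofs use $X^{\tau_S}$ only as a list of evaluation points. It may be the training set or a test set of the source task, with $\Phi_{\tau_S}$ the corresponding feature matrix.

### 4.2 One substitution gives the overlap formula for SGD

**Theorem 1 (CF for SGD; Doan et al., 2021).** *In the setting (1)–(3), fix an SVD $\Phi_k=U_k\Sigma_kV_k^\top$ for every task. Then, for all $\tau_S<\tau_T$,*

$$
\Delta^{\tau_S\to\tau_T}(X^{\tau_S})=\Bigg\|\sum_{k=\tau_S+1}^{\tau_T}U_{\tau_S}\Sigma_{\tau_S}\,O^{\tau_S\to k}_{SGD}\,M_k\,\tilde y_k\Bigg\|_2^2, \tag{4}
$$

*where*

$$
O^{\tau_S\to k}_{SGD}=V_{\tau_S}^\top V_k,\qquad
M_k=\Sigma_k[\Sigma_k^2+\lambda I]^{-1}U_k^\top,\qquad
\tilde y_k=y_k-f^\star_{k-1}(X^k).
$$

*Proof.* Given in Appendix 7.1. ∎

Each factor of (4) comes from one step of the proof:

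- $V_k$ appears because (3) says that the update made by task $k$ has the form $V_ka$.
- $M_k\tilde y_k$ is the coordinate vector $a$, found by putting $V_ka$ back into the same condition.
- $O_{SGD}^{\tau_S\to k}$ converts these coordinates into coordinates along the singular vectors of the source task.
- $U_{\tau_S}\Sigma_{\tau_S}$ converts the latter into changes of predictions.

Appendix 7.5 compares this route with the earlier ones. The formula leads to a bound in terms of $\|O_{SGD}^{\tau_S\to k}\|_2$, the cosine of the smallest principal angle between the ranges of $V_{\tau_S}$ and $V_k$.

**Corollary 1 (Principal angle bound).** *Under the assumptions of Theorem 1,*

$$
\Delta^{\tau_S\to\tau_T}(X^{\tau_S})\le(\tau_T-\tau_S)\,\sigma_{\tau_S,1}^2\sum_{k=\tau_S+1}^{\tau_T}\|O_{SGD}^{\tau_S\to k}\|_2^2\,\|M_k\tilde y_k\|_2^2 .
$$

*Proof.* Given in Appendix 7.2. ∎

Corollary 1 of Doan et al. states this bound without the factor $\tau_T-\tau_S$. Section 5 shows that the factor is needed. Their Theorem 1 is unaffected.

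### 4.3 Training reaches a stationary point

Theorem 1 concerns the weights at the end of training, and its proof does not depend on how they were reached. For completeness, we verify that training does converge.

**Proposition 1 (Convergence).** *Start task $k$ from $\omega^\star_{k-1}$. The iterates converge to a point satisfying (3) in each of the following cases:*

1. *Gradient descent with a constant step $0<\eta<1/(\sigma_{k,1}^2+\lambda)$.*
2. *Mini-batch SGD with unbiased gradient estimates, independent uniformly drawn batches of a fixed size, and deterministic steps $\eta_t>0$ such that $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Here the convergence is in mean square.*

*Proof.* Given in Appendix 7.3. ∎

The first case is exactly the step size condition of Bennani et al. The second shows that (4) remains valid when "SGD" is taken literally.

### 4.4 Projection methods insert a projector into the overlap

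OGD (Farajtabar et al., 2020), GEM-NT and PCA-OGD (Doan et al., 2021) multiply each gradient of task $k$ by an orthogonal projector $T_{k-1}$. As in the analysis of Doan et al., the projector is held fixed during the task. All steps then lie in its range, so at convergence (3) is replaced by

$$
T_{k-1}(\omega_k^\star-\omega_{k-1}^\star)=\omega_k^\star-\omega_{k-1}^\star,\qquad T_{k-1}\nabla\mathcal L^k(\omega^\star_k)=0. \tag{5}
$$

**Corollary 2 (CF for projection methods; Doan et al., 2021).** *Under (1), (2) and (5), formula (4) holds with $O_{SGD}^{\tau_S\to k}$ and $M_k$ replaced respectively by*

$$
V_{\tau_S}^\top T_{k-1}V_k\qquad\text{and}\qquad\Sigma_kU_k^\top[\Phi_kT_{k-1}\Phi_k^\top+\lambda I]^{-1}.
$$

*Proof.* Given in Appendix 7.4. ∎

Choosing the projectors of GEM-NT and PCA-OGD gives Corollaries 2 and 3 of Doan et al. In this case a kernel matrix is part of the statement, so it also appears in the proof.

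## 5 An example with aligned tasks

**Objective:** We check (4) by hand and show that the factor in Corollary 1 cannot be lowered.

**Setup:** Take $p=n_k=1$, $f_\omega\equiv\omega$, $\omega_0^\star=0$, $\lambda=1$ and $y_k=k+1$. Then $U_k=\Sigma_k=V_k=1$ and $M_k=1/2$.

**Results:** Condition (3) gives $\omega_k^\star=(y_k+\omega^\star_{k-1})/2$, so $\omega_k^\star=k$ and $M_k\tilde y_k=1$. With $m=\tau_T-\tau_S$, both sides of (4) equal $m^2$, and Corollary 1 holds with equality. Without the factor $m$, the bound would read $m^2\le m$, which fails for $m\ge2$.

## 6 Conclusion

The NTK overlap formula follows from the stationarity condition by one substitution and one sum. The kernel ridge solution, through which earlier derivations pass, is not needed for it. Like the theorem itself, our argument is confined to fixed features and the squared loss.

## 7 Appendix

### 7.1 Proof of Theorem 1

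We find the update made by one task, then add up the updates.

*Proof.* Fix $k$, put $h=\omega_k^\star-\omega_{k-1}^\star$, and drop the index $k$ from $\Phi,U,\Sigma,V,M,\tilde y$. By (1), $y_k-f_k^\star(X^k)=\tilde y-\Phi h$, so (3) reads $\lambda h=\Phi^\top(\tilde y-\Phi h)$. Since $\Phi^\top=V\Sigma U^\top$, this says

$$
h=Va,\qquad\text{where}\qquad a:=\lambda^{-1}\Sigma U^\top(\tilde y-\Phi h).
$$

Substitute the first equation into the second. As $\Phi Va=U\Sigma a$ and $U^\top U=I$, we get

$$
\lambda a=\Sigma U^\top\tilde y-\Sigma^2a,\qquad\text{that is,}\qquad a=M\tilde y .
$$

Thus $\omega_k^\star-\omega_{k-1}^\star=V_kM_k\tilde y_k$ for every $k$. By (1),

$$
\delta^{\tau_S\to\tau_T}(X^{\tau_S})=\Phi_{\tau_S}\sum_{k=\tau_S+1}^{\tau_T}(\omega^\star_k-\omega^\star_{k-1})=\sum_{k=\tau_S+1}^{\tau_T}U_{\tau_S}\Sigma_{\tau_S}V_{\tau_S}^\top V_kM_k\tilde y_k. \tag{6}
$$

Taking squared norms gives (4). ∎

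### 7.2 Proof of Corollary 1

*Proof.* The $k$-th summand in (4) has norm at most $c_k=\sigma_{\tau_S,1}\|O_{SGD}^{\tau_S\to k}\|_2\|M_k\tilde y_k\|_2$. By the triangle and Cauchy–Schwarz inequalities, (4) is at most $(\sum_kc_k)^2\le(\tau_T-\tau_S)\sum_kc_k^2$. ∎

### 7.3 Proof of Proposition 1

We follow the iterates in the coordinates $a$ of Appendix 7.1, again dropping the index $k$.

*Proof.* For every vector $a$,

$$
\nabla\mathcal L^k(\omega_{k-1}^\star+Va)=2\Phi^\top(U\Sigma a-\tilde y)+2\lambda Va=2V(\Sigma^2+\lambda I)(a-M\tilde y). \tag{7}
$$

Hence the point with $a=M\tilde y$ satisfies (3).

*Case 1.* By (7), the iterates have the form $\omega^\star_{k-1}+Va_t$, where $a_0=0$ and the error $e_t=a_t-M\tilde y$ obeys

$$
e_{t+1}=\big[I-2\eta(\Sigma^2+\lambda I)\big]e_t .
$$

This matrix is diagonal with entries in $(-1,1)$, so $e_t\to0$.

*Case 2.* Let $D_t$ be the diagonal matrix with entries $n_k/|B_t|$ on the batch $B_t$ and $0$ elsewhere, so that $\mathbb E D_t=I$. The stochastic gradient at $\omega_{k-1}^\star+Va_t$ is $Vg_t$, where

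$$
g_t=2\Sigma U^\top D_t(U\Sigma a_t-\tilde y)+2\lambda a_t .
$$

The iterates therefore keep the same form, with $e_{t+1}=e_t-\eta_tg_t$ and $\mathbb E[g_t\mid e_t]=2(\Sigma^2+\lambda I)e_t$. Since $g_t$ is one of finitely many affine functions of $e_t$, there is a constant $C$ with $\|g_t\|_2^2\le C(1+\|e_t\|_2^2)$. Expanding the square, $s_t=\mathbb E\|e_t\|_2^2$ satisfies

$$
s_{t+1}\le(1-4\lambda\eta_t)s_t+C\eta_t^2(1+s_t).
$$

Fix $\varepsilon\in(0,1]$. For all large $t$ we have $C\eta_t\le2\lambda\varepsilon$ and $2\lambda\eta_t\le1$, and so

$$
s_{t+1}-\varepsilon\le(1-2\lambda\eta_t)(s_t-\varepsilon).
$$

Because $\sum_t\eta_t=\infty$, iterating gives $\limsup_t s_t\le\varepsilon$. As $\varepsilon$ is arbitrary, $s_t\to0$. ∎

### 7.4 Proof of Corollary 2

We repeat the substitution of Appendix 7.1, this time with the classical dual variable as the unknown.

*Proof.* Keep the notation of Appendix 7.1 and put $P=T_{k-1}$. The two conditions in (5) give $\lambda h=P\Phi^\top(\tilde y-\Phi h)$, that is,

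$$
h=P\Phi^\top b,\qquad\text{where}\qquad b:=\lambda^{-1}(\tilde y-\Phi h).
$$

Substituting the first equation into the second yields $(\Phi P\Phi^\top+\lambda I)b=\tilde y$. The matrix on the left is invertible, since $\Phi P\Phi^\top=(\Phi P)(\Phi P)^\top$ is positive semidefinite. Hence

$$
h=PV\,\Sigma U^\top[\Phi P\Phi^\top+\lambda I]^{-1}\tilde y .
$$

Insert these updates into the first equality of (6) and take squared norms. ∎

### 7.5 Summary of the derivations

All four routes to (4) use the linear model and sum the updates. The table lists what each needs in order to reach $h=VM\tilde y$.

| Route | Non-diagonal matrices inverted | Remaining steps |
|---|---|---|
| Doan et al. (2021), through Bennani et al. (2020) | $\Phi\Phi^\top+\lambda I$ | Induction over tasks; move $U$ through the inverse |
| Hidekel and Raviv (2026), followed by the SVD | $\Phi^\top\Phi+\lambda I$ and $\Phi\Phi^\top+\lambda I$ | Push-through identity; move $U$ through the inverse |
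| Textbook ridge formula, followed by the SVD | $\Phi^\top\Phi+\lambda I$ | Move $V$, which is rectangular when $p>n_k$, through the inverse |
| Appendix 7.1 | None | One substitution |

## References

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares. In *AISTATS*, 2019. arXiv:1810.10082.

M. A. Bennani, T. Doan, and M. Sugiyama. Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942, 2020.

T. Doan, M. A. Bennani, B. Mazoure, G. Rabusseau, and P. Alquier. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. In *AISTATS*, pages 1072–1080, 2021. arXiv:2010.04003.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? In *COLT*, pages 4028–4079, 2022.

M. Farajtabar, N. Azizan, A. Mott, and A. Li. Orthogonal gradient descent for continual learning. In *AISTATS*, pages 3762–3773, 2020.

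T. Hastie, R. Tibshirani, and J. Friedman. *The Elements of Statistical Learning*, 2nd edition, Section 3.4.1. Springer, 2009.

I. N. Hidekel and D. Raviv. Catastrophic forgetting is low-rank: A function-space theory for continual adaptation. arXiv:2606.18024, 2026.

S. Hung, A. Candocia, and M. A. Davenport. Forgetting in continual kernel ridge regression with a fixed coreset. arXiv:2612.18964, 2026.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In *NeurIPS*, 2018.

L. Landweber. An iteration formula for Fredholm integral equations of the first kind. *American Journal of Mathematics*, 73:615–624, 1951.

J. Lee, L. Xiao, S. S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein, and J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. arXiv:1902.06720, 2019.

R. Levinstein, A. Attia, M. Schliserman, U. Sherman, T. Koren, D. Soudry, and I. Evron. Optimal rates in continual linear regression via increasing regularization. arXiv:2506.06501, 2025.

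M. McCloskey and N. J. Cohen. Catastrophic interference in connectionist networks: The sequential learning problem. *Psychology of Learning and Motivation*, 24:109–165, 1989.

H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22:400–407, 1951.

C. Saunders, A. Gammerman, and V. Vovk. Ridge regression learning algorithm in dual variables. In *ICML*, 1998.

J. Shawe-Taylor and N. Cristianini. *Kernel Methods for Pattern Analysis*, Chapter 2. Cambridge University Press, 2004.

R. Sonthalia, J. Lok, and E. Rebrova. On regularization via early stopping for least squares regression. arXiv:2406.04425, 2024.
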